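# A Lower Bound of 4 on the Integrality Gap of the Labeling LP for Subset Feedback Vertex Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chekuri and Madan gave labeling LP relaxations for Subset Feedback Vertex Set (Subset-FVS) and Subset Feedback Edge Set (Subset-FES), with integrality gap at most 13. The vertex relaxation has gap at most 2 on ordinary Feedback Vertex Set, and it has been open whether this bound holds in general.

We show that its gap is at least 4. This remains true, up to any $\varepsilon>0$, after adding all valid inequalities on the deletion variables that involve a sufficiently small constant fraction of the nodes. We also give a factor 4 rounding for LP solutions whose spreading variables are half-integral. Our examples are of this kind, so 4 is the exact worst-case ratio for such solutions. We do not prove a matching upper bound for arbitrary solutions.

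For Subset-FES we show that every polynomial-sized LP relaxation with weight-independent constraints has gap at least $3/2$. This separates it from Multiway Cut, which has such a relaxation with gap below $1.3$.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with terminals $S=\{s_1,\dots,s_k\}$. A cycle through a terminal is called *interesting*. We study two problems.

**Subset-FVS:** Given node weights, delete a cheapest set of nodes so that no interesting cycle survives.

**Subset-FES:** Given edge weights, do the same by deleting edges.

The best published approximation ratios are 8 for Subset-FVS [13] and 2 for Subset-FES [12]. Chekuri and Madan [10] introduced the relaxations Subset-FVS-Rel and Subset-FES-Rel and bounded their integrality gaps by 13. They knew no example with gap above 2. Chandrasekaran et al. [7] proved that Subset-FVS-Rel has gap at most 2 on Feedback Vertex Set (FVS), and recorded as open whether the same holds for Subset-FVS. It does not.

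**Theorem 1.1.** *The integrality gap of* Subset-FVS-Rel *is at least 4. Moreover, for every $\varepsilon>0$ there are $\gamma>0$ and arbitrarily large instances on which the gap stays at least $4-\varepsilon$ after adding all valid inequalities on the deletion variables with at most $\gamma|V|$ non-zero coefficients.*

An explicit instance with 12 terminals already has gap at least $33/16$.

In the relaxation, each terminal divides one unit of its own label between its two neighbors. We call the two shares its *spreading values*.

**Theorem 1.2.** *Let $\mathbf x,\mathbf z$ be a feasible solution to* Subset-FVS-Rel *whose spreading values lie in $\{0,\frac12,1\}$. There is a randomized polynomial-time algorithm that outputs a subset feedback vertex set containing each node $v$ with probability at most $4z(v)$. For such solutions the constant 4 is best possible.*

The other label variables and the deletion variables $z(v)$ are unrestricted in Theorem 1.2.

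For the edge problem our bound applies to all small LPs. An *LP relaxation* for $(G,S)$ is a linear system in edge variables $z(e)$ and auxiliary variables, whose projection to $\mathbf z$ contains the incidence vector of every feasible solution. A fixed set of edges may be declared undeletable. Otherwise the weights appear only in the objective. The *size* is the number of inequalities.

**Theorem 1.3.** *For every $\varepsilon>0$ there are $c>0$ and infinitely many graphs with terminals for which the following holds. Every LP relaxation of* Subset-FES *of size at most $2^{|V|^c}$ has gap at least $3/2-\varepsilon$ for some non-negative weights. In particular,* Subset-FES-Rel *has gap at least $3/2$.*

### 1.1 The idea for the gap example and the rounding

Subset-FVS-Rel allows each label to drop by $z(v)$ at a node $v$, separately for every label. Consider a long undeletable path of terminals. In an integral solution, all but one of the junctions on this path must be cut off from the rest of the graph, like terminals in Multiway Cut. In a fractional solution a junction can carry half of each of the two adjacent labels, and both halves can decay at once. Thus the LP isolates a junction at half the usual price.

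We combine this saving with the factor 2 gap for Vertex Cover, encoded by pendant terminals as in node-weighted Multiway Cut [14]. The cycle constraints must still hold. We therefore index the junctions by the edges of a bipartite graph, so that every interesting cycle meets four nodes with $z=1/4$.

The rounding shows that two halves are the worst case when the spreading values are half-integral. Two neighbors of terminals with spreading value $1/2$ can be very close, but three cannot. We cut balls around single neighbors and around close pairs. A node may lie on the boundaries of many balls, so the main work is to correlate the radii.

### 1.2 Other Related Work

The previous lower bounds for the two relaxations came from Multiway Cut [10]. They are 2 for nodes, and the gap of the relaxation of Călinescu, Karloff and Rabani [4] for edges. The latter is at least $1.2325$ [5] and below $1.3$ [16, 2]. An iterative rounding 2-approximation for FVS was recently obtained in [8], partly as a step toward Subset-FVS.

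Locally sparse random graphs were used in [1] to defeat inequalities of small support, and we use them in the same way. Cutting balls at a shared random threshold is standard [4, 10]. Theorem 1.3 is an affine reduction, in the sense of [3], from the Max-Cut lower bound of [15], which builds on [6, 9]. It starts from the usual encoding of Max-Cut as Min-2SAT.

### 1.3 Organization

Sections 2, 3 and 4 prove Theorems 1.1, 1.2 and 1.3, respectively.

## 2 Integrality gap lower bound for Subset-FVS

### 2.1 LP formulation

The relaxation is written for instances in the following normal form [10].

- The graph is connected and has a non-terminal root $r$ of degree one and infinite weight.
- Each terminal $s_i$ has exactly two neighbors $a_i,b_i$, which we call its *ends*. All three have infinite weight.
- No two terminals are adjacent or have a common neighbor.
- Every interesting cycle has at least two terminals.

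Subset-FVS-Rel minimizes $\sum_v w(v)z(v)$ over $\mathbf x,\mathbf z\ge0$ subject to

$$
\begin{aligned}
z(u)+\textstyle\sum_{i=1}^{k+1}x(u,i)&=1 && u\in V &&(1)\\
x(s_i,i)=x(r,k+1)&=1 && 1\le i\le k &&(2)\\
x(a_i,i)+x(b_i,i)&=1 && 1\le i\le k &&(3)\\
z(u)+x(u,i)&\ge x(v,i) && u,v\text{ adjacent in }G-S,\ 1\le i\le k+1 &&(4)\\
z(s_i)=z(a_i)=z(b_i)&=0 && 1\le i\le k &&(5)\\
\textstyle\sum_{u\in C}z(u)&\ge1 && C\text{ an interesting cycle.} &&(6)
\end{aligned}
$$

The spreading values are the two terms of (3).

### 2.2 The instance

Let $B$ be a simple bipartite graph with $N$ edges. Call the vertices on its two sides *rows* and *columns*, and assume that every column has degree at least two. We build $G_B$ as follows.

1. For each edge $e$ of $B$, create a path $t_e,y_e,u_e$. The node $t_e$ has infinite weight, and $y_e,u_e$ have weight 1.
2. For each row, place a clique on the nodes $u_e$ of its incident edges.
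3. For each column, order its incident edges as $e_1,\dots,e_m$. For each $j<m$, add a path $t_{e_j},a,s,b,t_{e_{j+1}}$ with three new nodes of infinite weight, and make $s$ a terminal.
4. Add a node $o$ of weight 0, joined to one node $u_e$ in each component built so far. Attach the root $r$ to $o$.

All edges at $o$ are bridges. Apart from $r$, each component of $G_B-S-o$ belongs to a single row. The two ends of a terminal belong to different rows because $B$ is simple. So no cycle has exactly one terminal, and $G_B$ is in normal form.

**Lemma 2.1.** *Let $X$ be a set of nodes of finite weight, and let $F=\{e: y_e,u_e\notin X\}$. Then $X$ is feasible if and only if $F$ is a forest in $B$.*

*Proof:* Suppose $F$ contains a cycle. For consecutive edges $e,e'$ of this cycle, join $u_e$ to $u_{e'}$ by the clique edge if they share a row, and through the column's path otherwise. This gives an interesting cycle avoiding $X$.

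Conversely, let $F$ be a forest and let $s$ be the terminal between $t_{e_j}$ and $t_{e_{j+1}}$. Split its column into two vertices, one incident to $e_1,\dots,e_j$ and one to the remaining edges. No path of $F$ joins these two vertices.

Map each surviving $u_e$ to its row. Map every other node of $G_B-X-\{s,o,r\}$ to its column, or to the appropriate half of the split column. Adjacent nodes are mapped to equal vertices or to the endpoints of an edge of $F$. Hence the two ends of $s$ are disconnected in this graph, and $s$ lies on no cycle of $G_B-X$. □

It follows that the integral optimum is $N$ minus the size of a largest forest in $B$. Also, *every interesting cycle $C$ contains at least four nodes $u_e$*. To see this, let $X$ consist of all finite-weight nodes outside $C$. Then $F$ contains a cycle of $B$, which has at least four edges.

### 2.3 Fractional solution and analysis

**Lemma 2.2.** *If $G_B$ has $k\ge2$ terminals, then* Subset-FVS-Rel *has a solution of cost $\frac N4\cdot\frac{k}{k-1}$ in which all spreading values are $1/2$.*

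*Proof:* Each $t_e$ is adjacent to ends of one or two terminals. Let $L_e$ be the set of their indices, with $k+1$ added if there is only one. Thus $|L_e|=2$. Put $\delta=1/(4(k-1))$ and assign the following values.

| node | $z$ | $x(\cdot,i)$ for $i\in L_e$ | $x(\cdot,i)$ for $i\notin L_e$ |
|---|---|---|---|
| $t_e$ and the ends adjacent to it | $0$ | $1/2$ | $0$ |
| $y_e$ | $\delta$ | $(1-\delta)/2$ | $0$ |
| $u_e$ | $1/4$ | $1/4$ | $\delta$ |

Terminals and the root receive their prescribed labels. Set $z(o)=1$ and $x(o,\cdot)=0$. Constraints (1), (2), (3) and (5) are immediate. Constraint (6) holds because every interesting cycle has four nodes $u_e$.

It remains to check (4). It is clear on edges at $o$ and on edges between $t_e$ and an end. On $t_ey_e$ it says that $(1-\delta)/2\le 1/2\le(1+\delta)/2$. On $y_eu_e$, for $i\in L_e$, it says that $1/4\le(1+\delta)/2$ and $(1-\delta)/2\le1/2$. For $i\notin L_e$ it holds because $x(u_e,i)=z(y_e)$ and $x(y_e,i)=0$. On clique edges it holds because every label value is at most $1/4=z(u_e)$.

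The cost is $N(1/4+\delta)$, as claimed. □

The node $y_e$ lets $u_e$ spread its unused label mass thinly over all other labels, at negligible cost.

**Proof of Theorem 1.1:** For $B=K_{n,n}$ we have $N=n^2$ and $k=n(n-1)$, and the optimum is $(n-1)^2$. The gap is at least
$$4\left(1-\frac1n\right)^2\left(1-\frac1k\right).$$
This is $33/16$ for $n=4$, and it tends to 4.

For the second statement, fix a large $\Delta$. Take $n$ rows and $n$ columns, and include each edge independently with probability $\Delta/n$. Let $v\le n/\Delta$ and $j=\lfloor13v/12\rfloor+1$. The probability that some $v$ vertices span at least $j$ edges is at most
$$\binom{2n}{v}\binom{\lfloor v^2/4\rfloor}{j}\Big(\frac\Delta n\Big)^j\le\Big(\frac{2en}v\Big)^v\Big(\frac{\Delta v}n\Big)^j\le\Big(2e\Delta^{13/12}(v/n)^{1/12}\Big)^v .$$
For small enough $\gamma_0=\gamma_0(\Delta)>0$, the sum over $1\le v\le\gamma_0n$ tends to zero.

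Delete the columns of degree at most one. For large $n$ we obtain a graph $B$ with $(\Delta/2-1)n\le N\le2\Delta n$, in which any $v\le\gamma_0n$ vertices span at most $13v/12$ edges. The optimum is at least $N-2n$, and $k\ge N-n$. So Lemma 2.2 gives ratio at least $4-\varepsilon$ when $\Delta$ and $n$ are large.

Put $\gamma=\gamma_0/(24\Delta)$, and let $W$ be a set of at most $\gamma|V|$ nodes. Since $|V|\le6N$, the edge set $F_W=\{e:u_e\in W\}$ touches at most $\gamma_0n$ vertices. Any $v\ge1$ of these vertices span at most $\frac43(v-1)$ edges. This follows from bipartiteness for $v\le3$, and from $\lfloor13v/12\rfloor\le\frac43(v-1)$ for $v\ge4$.

The forest polytope consists of the non-negative vectors that put weight at most $v-1$ inside every set of $v\ge1$ vertices [11]. Hence there is a random forest $F\subseteq F_W$ containing each edge of $F_W$ with probability $3/4$. Delete $o$ and all $u_e$ with $e\notin F$, and delete each $y_e$ with probability $\delta$. By Lemma 2.1 this solution is always feasible, and its marginals on $W$ equal $\mathbf z$. So $\mathbf z$ satisfies every valid inequality supported on $W$. □

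## 3 Factor 4 rounding for half-integral spreading values

Fix a solution as in Theorem 1.2. An end is *full*, *half* or *empty* if its spreading value is $1$, $1/2$ or $0$, respectively. Give node $v$ length $\ell(v)=4z(v)$. Let $D(u,v)$ be the shortest path distance in $G-S$, counting the lengths of both endpoints. Ends have length zero.

### 3.1 Groups and cuts

**Lemma 3.1.**

*(i) Consider a cyclic sequence of one or more distinct terminals, with the ends of the $j$-th named $c_j,c_j'$ in either order. Then $\sum_jD(c_j',c_{j+1})\ge4$.*

*(ii) If $a$ is full and $c\ne a$ is full or half, then $D(a,c)\ge2$.*

*(iii) If $a,c,e$ are distinct half ends, then $D(a,c)+D(a,e)\ge2$.*

*Proof:* In (i) we may assume that the distances are finite. The shortest paths and the terminals form a closed walk that visits each of these terminals once. It contains an interesting cycle, so (6) applies.

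If $c$ is an end of $s_j$, summing (4) along a shortest path gives
$$x(a,j)\ge x(c,j)-D(a,c)/4.$$
In (ii) the left side is zero, which gives the claim. In (iii), if the ends belong to three different terminals, then (1) at $a$ gives $1\ge\frac32-(D(a,c)+D(a,e))/4$. Otherwise two of them are at distance at least 4 by (i), and the triangle inequality suffices. □

Two half ends at distance less than 1 form a *pair*. By (iii), pairs are disjoint. The *groups* are the pairs, together with a singleton for each remaining half or full end.

For a pair $P=\{a,c\}$ define
$$\lambda_P=D(a,c)/2,\qquad h_P=1-2\lambda_P,\qquad H_P=h_P+\lambda_P .$$
For a singleton, let $H_P$ be its spreading value. Ends $a\in P$ and $e\in Q$ of different groups satisfy
$$D(a,e)\ge H_P+H_Q. \tag{7}$$
If one of them is full, this is (ii). Otherwise, (iii) and the definition of a pair give both $D(a,e)\ge2H_P$ and $D(a,e)\ge2H_Q$.

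For non-empty $Y\subseteq P$ and $v\notin S$, let $f_Y(v)=H_P-D(Y,v)+\ell(v)$, where $D(Y,v)=\min_{a\in Y}D(a,v)$. Note that $f_Y(v)\le H_P$. For $0<\tau<H_P$, the *cut around $Y$ at height $\tau$* is
$$K(Y,\tau)=\{v: f_Y(v)-\ell(v)\le\tau<f_Y(v)\}.$$
We say that it *surrounds* the ends in $Y$. It contains no node of length zero.

In $G-S$, this cut separates $Y$ from every end $e$ with $D(Y,e)\ge H_P-\tau$. Indeed, on a path from $Y$ to $e$, the first node at distance at least $H_P-\tau$ from $Y$ lies in the cut. By (7), every cut separates the ends it surrounds from all other groups.

For a pair we use two kinds of cuts. A *joint cut* is $K(P,\tau)$ with $\tau<h_P$. A *private cut of $a$ at offset $s$* is $K(\{a\},h_P+s)$ with $0<s<\lambda_P$. A private cut also separates the two ends of the pair.

### 3.2 Rounding scheme and analysis

**Algorithm 1** Rounding for Subset-FVS

1. Pick $\theta\in(0,1/2)$ uniformly at random.
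2. Make one end of each terminal *active*. Full ends are always active, and half ends are activated as in Lemma 3.2.
3. For each group with an active end, choose cuts by the rules below.
4. Return the union $X$ of the chosen cuts.

We ignore events of probability zero. Given $\theta$, each half end will be active with probability $1/2$. Each pair has a parameter $\beta=\beta_P(\theta)$: both its ends will be active with probability $\beta$, and neither with probability $\beta$. We drop the subscript $P$ in the rules.

**Half singleton.** If it is active, cut at height $\theta$.

**Full singleton $\{a\}$.** Take $U_a$ uniform in $(0,1)$ and independent of $\theta$. Cut at height $U_a$ if $U_a>1/2$, and at height $\theta$ otherwise.

The variables $U_a$ are coupled as follows. Among the terminals with a full end, draw an arc $i\to j$ if the full end of $s_i$ is at distance less than 1 from the empty end of $s_j$. By Lemma 3.1(ii), in-degrees are at most one, so the directed cycles are disjoint. On such a cycle, let $D_a$ be the distance from the full end $a$ to the next empty end. By Lemma 3.1(i), the events $U_a>1-D_a/2$ have total probability at least 2. Couple them so that at least one occurs, by laying them out as consecutive arcs on a circle of length 1. Then some full end on the cycle is separated from the next empty end.

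**Pair with $h\ge1/2$.** Set $\beta=\lambda$. If exactly one end is active, take the joint cut at height $2h\theta$. If both are active, take both private cuts at offset $2\lambda\theta$.

**Pair with $h<1/2$.** Put $m=\min(h,\lambda)$ and
$$\mu(\theta)=\tfrac12\min(\theta,h-m)+\max(0,\theta-h),\qquad \nu(s)=s-\tfrac12\min(s,m).$$
The function $\nu$ is increasing and $\mu(1/2)=\nu(\lambda)$. So $s(\theta)=\nu^{-1}(\mu(\theta))$ lies in $[0,\lambda]$. There are three phases.

| phase | $\beta$ | exactly one end active | both ends active |
|---|---|---|---|
| I: $\theta<h-m$ | $1/4$ | joint cut at height $\theta$ | both private cuts at offset $s(\theta)$ |
| II: $h-m<\theta<h$ | $1/3$ | by a fair coin, the joint cut at height $\theta$ or the active end's private cut at offset $h-\theta$ | joint cut at height $\theta$, and the private cut of a uniformly random end at offset $h-\theta$ |
| III: $\theta>h$ | $1/3$ | active end's private cut at offset $s(\theta)$ | both private cuts at offset $s(\theta)$ |

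For every pair and every $\theta$ we have $\lambda\le2\beta\le2/3$.

Let $M$ be the multigraph whose vertices are the groups of half ends, with one edge for each terminal that has half ends. Its components are paths between two singletons, and cycles of pairs. Activating an end orients its edge toward that end's group. A pair is *switching* if it has zero or two active ends.

**Lemma 3.2.** *For every $\theta$, the ends can be activated with the probabilities above so that every cycle of $M$ has a switching pair.*

*Proof:* On a path, every set of pairs is the switching set of exactly two orientations, which are reverses of each other. On a cycle, the same holds for every set of even size. We choose between the two orientations by a fair coin. It therefore suffices to choose the switching set with marginals $y_P=2\beta_P(\theta)$. On paths we choose independently.

On a cycle the set must be even and non-empty. Lemma 3.1(i) gives $\sum_P\lambda_P\ge2$, so $y$ belongs to the polytope
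$$\{y: 0\le y_P\le2/3,\ \textstyle\sum_Py_P\ge2\}.$$
Its vertices are the vectors $\frac23\mathbf 1_J$ with $|J|\ge3$, and it suffices to treat these. Since $2\le\frac23|J|\le|J|-1$, there is a random even integer in $[2,|J|]$ with mean $\frac23|J|$. Take a uniformly random subset of $J$ of that size. □

**Lemma 3.3.** *The graph $G-X$ has no interesting cycle.*

*Proof:* Every active end is surrounded by a chosen cut. If both ends of a pair are active, a private cut is chosen. So each component of $G-X-S$ contains at most one active end. If it contains one, it contains no end of any other group.

Contract these components, and view each terminal as an edge directed toward its active end. An interesting cycle would give a cycle in this multigraph, possibly a loop. In-degrees are at most one, so that cycle is directed. Each component on it contains the active end of one terminal and the inactive end of the next.

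If such an inactive end is half, it must form a pair with that active end. Going backward, the whole cycle is then a cycle of $M$ with no switching pair, contrary to Lemma 3.2. Otherwise all active ends on the cycle are full, and each is at distance less than 1 from the next empty end. This is excluded by the coupling of the variables $U_a$. □

We now turn to the cost.

**Lemma 3.4.** *The cuts chosen for a group satisfy (a) and (b). For a pair they also satisfy (c) and (d).*

*(a) For each end $a$ and interval $J$, the expected number of cuts that surround $a$ and have height in $J$ is at most $|J|$.*

*(b) All heights are at least $\theta$.*

*(c) For $0\le\rho\le\min(h,\lambda)$, the probability that some height lies in $(h-\rho,h+\rho)$ is at most $2\rho$.*

*(d) For $h\le T\le h+\lambda$ and $\max(0,T-2h)\le\alpha\le T$,*
$$\Pr[\theta\ge\alpha\text{ and some height is below }T]\le T-\alpha .$$

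*Proof:* For singletons, and for pairs with $h\ge1/2$, all chosen cuts have a common height. This height is at least $\theta$ and has density 1 on $(0,H_P)$. All the claims follow. Now consider a pair with $h<1/2$, and recall that $\theta$ has density 2.

(a) Given $\theta<h$, the joint cut is chosen with probability $1/2$. So joint cuts have density 1 on $(0,h)$.

A private cut of $a$ is chosen with probability $1/4$ in phases I and II, and $1/2$ in phase III. Thus $\mu(t)$ is the probability that $\theta<t$ and such a cut is chosen in phase I or III. The expected number of these cuts with offset below $\rho\le\lambda$ is therefore $\nu(\rho)$. Phase II adds $\frac12\min(\rho,m)$, for a total of $\rho$.

(b) This is clear for $\theta<h$. In phase III we have $s(\theta)\ge\mu(\theta)\ge\theta-h$.

(c) In phase II the event requires $h-\rho<\theta<h$ and an active end. This has probability $2\rho\cdot\frac23$. In phases I and III only private cuts matter. There, given $\theta$, the probability of choosing any private cut is at most $4/3$ times that of choosing one for $a$. So these phases contribute at most $\frac43\nu(\rho)=\frac23\rho$. The sum is $2\rho$.

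(d) Write $T=h+\rho$. Let $\pi(\theta)$ be the conditional probability that some height is below $T$. For $\theta<h$ we have $\pi(\theta)\ge1/2$. For $\theta>h$ it equals $2/3$ while $s(\theta)<\rho$, and is zero afterward. So there is a $\theta^*$ such that $\pi\ge1/2$ below $\theta^*$ and $\pi=0$ above it.

The claim is trivial for $\alpha\ge\theta^*$. On $[0,\theta^*]$, the function $\alpha+\int_\alpha^{1/2}2\pi(\theta)\,d\theta$ is non-increasing. It therefore suffices to check the smallest allowed $\alpha$.

If $\rho\le h$, this is $\alpha=0$. By (c) and (a), the probability is at most $2\rho+(h-\rho)=T$.

If $\rho>h$, it is $\alpha=\rho-h$. Now $m=h$, so phase I is absent, $\pi\le2/3$ throughout, and $\theta^*=\rho+h/2$. The probability is at most $\frac43(\theta^*-\alpha)=2h=T-\alpha$. □

**Lemma 3.5.** *For every node $v$, $\Pr[v\in X]\le\ell(v)$.*

*Proof:* Terminals are never deleted, so let $v\notin S$. Write $\ell=\ell(v)$ and $f_a=f_{\{a\}}(v)$. We have $D(a,e)\le D(a,v)+D(e,v)-\ell$. Together with (7) and the definition of $h$, this gives
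$$f_a+f_e\le\ell\ \text{ for different groups},\qquad f_a+f_c\le\ell+2h\ \text{ for a pair }\{a,c\}. \tag{8}$$

Among all ends in groups, let $a$ maximize $f_a$. Put $F=f_a$ and let $P$ be the group of $a$. If $F\le0$, no cut contains $v$, so assume $F>0$.

A cut surrounding $a$ contains $v$ exactly when its height lies in $[F-\ell,F)$. The only other cuts of $P$ are the private cuts of a partner $c$. These can contain $v$ only at heights in $(h,f_c)$. Call $v$ *central* if $a$ has a partner $c$ with $f_c>h$.

*Case 1: $F\ge\ell$.* By (8), no cut of another group contains $v$. If $v$ is not central, (a) gives the bound.

Otherwise put $\rho=f_c-h\le\lambda$. By (8),
$$0\le F-\ell\le h-\rho<h+\rho\le F.$$
Apply (c) to $(h-\rho,h+\rho)$ and (a) to the rest of $[F-\ell,F)$. The total is at most $2\rho+(\ell-2\rho)=\ell$.

*Case 2: $F<\ell$.* Put $\alpha=\min(F,\ell-F)$. Every end $e$ of another group has $f_e\le\alpha$. By (b), cuts of other groups contain $v$ only if $\theta<\alpha$, which has probability at most $2\alpha$. Since $F+\alpha\le\ell$, it remains to show that
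$$\Pr[\theta\ge\alpha\text{ and a cut of }P\text{ contains }v]\le F-\alpha.$$

If $v$ is not central, this follows from (a) and (b). Otherwise put $T=\min(F,2h+\alpha)$. By (8) and the choice of $a$, we have $h<f_c\le T$. Also $T-2h\le\alpha\le T$. By (d), heights below $T$ contribute at most $T-\alpha$. Any other cut of $P$ containing $v$ surrounds $a$ and has height in $[T,F)$. By (a), such cuts contribute at most $F-T$. □

**Proof of Theorem 1.2:** Lemmas 3.3 and 3.5 give feasibility and the probability bound. The algorithm needs only shortest paths, elementary sampling, and a convex decomposition in the explicit polytope of Lemma 3.2. The solutions of Lemma 2.2 have all spreading values $1/2$, so the instances $G_{K_{n,n}}$ show that 4 cannot be improved. □

**Remark 3.6.** The analysis uses the LP only through Lemma 3.1. Suppose every spreading value is within $\eta<1/6$ of $\{0,\frac12,1\}$, and classify ends by the nearest of these values. The proof of Lemma 3.1 then goes through with $\ell(v)=4z(v)/(1-6\eta)$, which gives ratio $4/(1-6\eta)$.

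## 4 Lower bound for LP relaxations of Subset-FES

We use the following result. An LP relaxation of Max-Cut on $n$ vertices is an extended formulation of a set that contains all cut vectors of $K_n$.

**Theorem 4.1** ([15, Corollary 1.3]). *For every $\varepsilon>0$ there is $c_0>0$ such that, for infinitely many $n$, every LP relaxation of Max-Cut on $n$ vertices of size less than $2^{n^{c_0}}$ has integrality gap at least $2-\varepsilon$.*

Let $N=n^2$. The graph $G_n$ has an undeletable path $a_{ij},s_{ij},b_{ij}$ for each $i\in[n]$ and $j\in[N]$, where $s_{ij}$ is a terminal. It also has an *ordinary* edge $a_{ij}b_{i'j'}$ for all $i\ne i'$ and all $j,j'$. Let $E_{ii'}$ be the set of $2N^2$ ordinary edges belonging to the unordered pair $\{i,i'\}$.

Given Max-Cut weights $\omega_{ii'}\ge0$ of total 1, give each edge of $E_{ii'}$ weight $\omega_{ii'}/N^2$. The ordinary edges have total weight 2. Let $\mathrm{mc}(\omega)$ denote the maximum cut value.

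**Lemma 4.2.** *If $n\ge2/\varepsilon^2$, every feasible solution has weight at least $2-\mathrm{mc}(\omega)-4\varepsilon$.*

*Proof:* Consider the components formed on the ends by the surviving ordinary edges. Call a component *large* if it has at least $\varepsilon N$ nodes. There are at most $2n/\varepsilon$ large components.

At most $2N\cdot\varepsilon N$ edges of $E_{ii'}$ survive in the other components. These edges have total weight at most $2\varepsilon$.

By feasibility, the terminals, viewed as edges between components, form a forest. So at most $2n/\varepsilon\le\varepsilon N$ terminals have both ends in large components. Let $p_i$ and $q_i$ be the fractions of the nodes $a_{ij}$ and $b_{ij}$, respectively, that lie in large components. Then $q_i\le1-p_i+\varepsilon$. The surviving weight in large components is at most
$$\sum_{i<i'}\omega_{ii'}(p_iq_{i'}+p_{i'}q_i)\le\sum_{i<i'}\omega_{ii'}\big(p_i(1-p_{i'})+p_{i'}(1-p_i)\big)+2\varepsilon .$$
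The last sum is the expected value of a random cut, so it is at most $\mathrm{mc}(\omega)$. □

**Proof of Theorem 1.3:** For $A\subseteq[n]$, keep only the ordinary edges with both endpoints in
$$\{a_{ij}:i\in A\}\cup\{b_{ij}:i\notin A\}.$$
Every terminal then has an end of degree one, so this solution is feasible. For its incidence vector $\mathbf z$, the quantity
$$y_{ii'}=2-z(E_{ii'})/N^2$$
is 1 if $A$ separates $i$ from $i'$, and 0 otherwise.

Take any LP relaxation for $G_n$ of size less than $2^{n^{c_0}}-n^2$. Adding $0\le y_{ii'}\le1$ makes it a relaxation of Max-Cut. By Theorem 4.1 it has gap at least $2-\varepsilon$ for some weights $\omega$. Its value is at most 1, and $\mathrm{mc}(\omega)\ge1/2$. Hence, for $\varepsilon\le1$, its value is at least $1-\varepsilon$ and $\mathrm{mc}(\omega)\le1/2+\varepsilon$.

The Subset-FES objective equals $2-\sum\omega_{ii'}y_{ii'}$, so the Subset-FES relaxation has value at most $1+\varepsilon$. By Lemma 4.2, the integral optimum is at least $3/2-5\varepsilon$. Since $G_n$ has $3n^3$ nodes, the theorem follows by taking $c=c_0/4$ and $n$ large, and rescaling $\varepsilon$.

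Finally, Subset-FES-Rel, applied after the normalizing subdivisions of [10], has polynomial size, and its constraints do not depend on the finite weights. So the bound applies to it. □

**Concluding remarks:** We conjecture that the integrality gap of Subset-FVS-Rel is exactly 4. Our rounding does not establish this, because for general spreading values the close ends need not form disjoint pairs.

To go below 4, the relaxation must be strengthened. A natural choice is to impose (4) for every set $L$ of labels:
$$z(u)+\sum_{i\in L}x(u,i)\ge\sum_{i\in L}x(v,i).$$
These inequalities hold for integral solutions and can be separated in polynomial time. The solution of Lemma 2.2 violates them for $L=L_e$ when $k\ge3$. We know no example with gap above 2 for the resulting relaxation.
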